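# An accelerated modulus-based nonmonotone line search method for monotone complementarity problems: optimal complexity in terms of asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** An accelerated modulus-based nonmonotone line search method is presented for solvable nonlinear complementarity problems with a monotone, locally Lipschitz mapping. It uses only values of the mapping, and its whole sequence of iterates converges to a solution. Let $L$ be a Lipschitz constant, not smaller than the initial estimate $L_0$, and let $a\le 2L$ measure the asymmetry of the Jacobian, both on an explicit bounded region. Let $R$ measure the initial error. Residual $\varepsilon$ is reached within $O(\sqrt{LR/\varepsilon}+\sqrt{aL}\,R/\varepsilon)$ evaluations. Under an error bound with modulus $\mu\le L_0$, the number is $O(\mu^{-1}\sqrt{L(\mu+a)}\log(1/\varepsilon))$. The method needs none of $L$, $a$, $\mu$, $R$. The bounds interpolate between the optimal ones for convex minimization and for general monotone problems. For $L_0$ comparable to $L$, they match a lower bound for deterministic methods in large dimension.

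**Keywords:** Nonlinear complementarity problem; Modulus-based decomposition; Nonmonotone line search; Global convergence; Evaluation complexity

## 1. Introduction

Given $f:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0. \tag{1.1}$$

We write $\mathcal X^*$ for its solution set and refer to [2] for background. This paper concerns methods that use only values of $f$ and a few vectors of storage.

Modulus-based methods turn (1.1) into a nonsmooth equation $F(u)=0$; see Bai [3] for the linear case. Zhang and Peng [1] solved this equation by Barzilai–Borwein steps [4] with a simulated annealing rule. Their main result, Theorem 3.8, gives a subsequence converging to a solution, without a rate. It assumes local Lipschitz continuity, a bounded level set of $\|F\|^2$, and a generalized Jacobian of $F$ that is continuous and uniformly positive definite on that set. Related residual methods are due to La Cruz, Martínez and Raydan [5]. Grapiglia and Chorobura [6] obtained an $O(\log(1/\varepsilon))$ bound for such methods on smooth strongly monotone equations.

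Sharper results are known for other methods. Suppose that $f$ is monotone and $L$-Lipschitz, and let $D$ be the initial distance to $\mathcal X^*$. Under $\mu$-strong monotonicity, extragradient-type methods need $O((L/\mu)\log(1/\varepsilon))$ evaluations [7]. Without it, Yoon and Ryu [8] obtained the residual bound $O(LD/\varepsilon)$ for equations. Sun, Zhang and Zhao [9] obtained this order for inclusions, and their restarted method also converges for merely continuous mappings; see also Ji, Lan and Zhu [10]. These orders are optimal if nothing else is known about $f$. If $f$ is a gradient, they drop to $O(\sqrt{L/\mu}\log(1/\varepsilon))$ and $O(\sqrt{LD/\varepsilon})$ [11,12].

Less is known between these two cases. Chen, Lan and Ouyang [13] and Chen and Wei [14] accelerated problems given as a gradient plus a second operator, but their methods access the two parts separately. Manteuffel [15] and Azizian et al. [16] exploited the shape of the spectrum, which covers linear equations and local convergence. Hammond and Magnanti [17] used a measure of asymmetry in the analysis of unaccelerated descent methods.

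We measure asymmetry by a number $a\ge0$ such that the Jacobian $V=f'(x)$ satisfies, almost everywhere,

$$\|(V-V^T)v\|^2\le a\,v^TVv+a^2\|v\|^2\qquad\text{for all }v\in\mathbb R^n. \tag{1.2}$$

For monotone $f$ this always holds with $a=\operatorname{ess\,sup}\|V-V^T\|\le2L$, and gradients have $a=0$. For discretized convection–diffusion problems, $a$ can be much smaller than $\|V-V^T\|$.

We modify the method of [1] so that the whole sequence converges for every solvable NCP with a monotone, locally Lipschitz mapping. With the constants defined in Section 3, it needs

$$O\Big(\sqrt{\frac{LR}{\varepsilon}}+\frac{\sqrt{aL}\,R}{\varepsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{\sqrt{L(\mu+a)}}{\mu}\Big(1+\ln_+\frac{\mu R}{\varepsilon}\Big)\Big)$$

evaluations, the second under an error bound. The second estimate improves the extragradient order by the factor $\sqrt{L/(\mu+a)}$. To our knowledge, these are the first global bounds of this kind for nonlinear problems accessed only through $f$.

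Several components are borrowed. The outer correction is the hybrid proximal extragradient step of Solodov and Svaiter [18], which He and Monteiro [19] combined with accelerated inner iterations. The inner recursion is that of Auslender and Teboulle [20]. Its successive regularization follows Allen-Zhu [21] and Lan, Ouyang and Zhang [12]. The main new ingredient is Lemma 3.3. It shows that under (1.2) the ray integral of the classical Poincaré lemma can replace the missing objective function. The resulting inequalities resemble the inexact oracles of [22], but their error is absorbed by the iteration itself.

Section 2 describes the method and Section 3 proves the main theorem. Section 4 gives the lower bound and two examples, and Section 5 contains closing remarks.

## 2. The accelerated modulus-based nonmonotone line search method

The norm $\|\cdot\|$ is Euclidean, $\ln_+=\max\{\ln,0\}$, and $O(\cdot)$ hides absolute constants only. For a closed convex set $Q$, $P_Q$ is the projection and $\mathcal N_Q$ the normal cone. We write $\mathcal N$ for the normal cone of $\mathbb R^n_+$. As in [1], put

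$$x(u)=|u|+u,\qquad F(u)=f(x(u))+u-|u|. \tag{2.1}$$

**Theorem 2.1** ([1, Theorem 2.1]). *If $F(u)=0$, then $x(u)\in\mathcal X^*$. If $x\in\mathcal X^*$, then $u=\frac12(x-f(x))$ satisfies $x(u)=x$ and $F(u)=0$.*

The map $u\mapsto(x(u),u-|u|)$ is a bijection onto the graph of $\mathcal N$, and

$$u=\tfrac12\big(x(u)+F(u)-f(x(u))\big). \tag{2.2}$$

In particular, if $f$ is monotone, then

$$(F(u)-F(u'))^T(x(u)-x(u'))\ge0\qquad\text{for all }u,u'. \tag{2.3}$$

For a centre $c\in\mathbb R^n$ and $\tau>0$, we use the regularized residual and merit function

$$F_{c,\tau}(u)=F(u)+\frac{x(u)-c}{\tau},\qquad h_{c,\tau}(u)=\|F_{c,\tau}(u)\|^2.$$

Algorithm 1 computes the trial point of the line search for a step length $t\le\tau$ and a Lipschitz estimate $\hat L$.

**Algorithm 1** (trial point). Input: $u,c,\tau,t,\hat L$.

**s0.** Put $x=x(u)$, $d=F_{c,\tau}(u)$, $s=0$, and
$$Q=\{y\ge0:\|y-x\|_\infty\le2t\|d\|\},\quad \lambda_0=\frac1\tau+\frac1t,\quad b_0=\frac{c/\tau+x/t}{\lambda_0},\quad p_0=P_Q(x-td).$$

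**s1.** Define $G_s(y)=f(y)+\lambda_s(y-b_s)$. If $\lambda_s\ge32\hat L$, go to s3. Otherwise put $\hat K=\hat L+\lambda_s$, $m=\lceil350\sqrt{\hat K/\lambda_s}\,\rceil$ and $p^0=z^0=p_s$. For $i=1,\dots,m$, with $\beta_i=2/(i+1)$, compute
$$y^i=(1-\beta_i)p^{i-1}+\beta_iz^{i-1},\quad z^i=P_Q\Big(z^{i-1}-\frac{G_s(y^i)}{6\hat K\beta_i}\Big),\quad p^i=(1-\beta_i)p^{i-1}+\beta_iz^i.$$

**s2.** Put $p_{s+1}=p^m$, $b_{s+1}=(b_s+p_{s+1})/2$ and $\lambda_{s+1}=2\lambda_s$. Increase $s$ by one and go to s1.

**s3.** Put $x^+=P_Q(b_s-f(p_s)/\lambda_s)$. Return $u^+$, where $u^+_l=x^+_l/2$ if $x_l^+>0$, and $u^+_l=-\frac12\max\{f_l(x^+)-c_l/\tau,0\}$ otherwise.

The run ends with an *alarm* as soon as one of the pairs $(y,y')=(p^i,y^i)$ or $(x^+,p_s)$ violates
$$\|f(y)-f(y')\|\le\hat L\|y-y'\|. \tag{2.4}$$

**Algorithm 2** (the accelerated method).

**s0.** Choose $\varepsilon\ge0$, $u_0\in\mathbb R^n$, $L_0>0$, $\gamma\in(0,1)$, $\theta\ge1$, $0<T_0\le(1-\gamma)/\theta$ and $0<\alpha_0\le\alpha_{\max}$. Put $c=x(u_0)$, $\hat L=L_0$, $t=\tau=1/L_0$, $\omega=\|F(u_0)\|$ and $k=0$.

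**s1.** Stop if $\|F(u_k)\|\le\varepsilon$.

**s2.** Put $z_k=u_k-\alpha_kF_{c,\tau}(u_k)$ and pick any $r_k\in[e^{-\theta},e^{-1/\theta}]$. Put $\bar u_k=z_k$ if
$$h_{c,\tau}(z_k)\le(1-T_k\ln r_k)\,h_{c,\tau}(u_k), \tag{2.5}$$
and $\bar u_k=u_k$ otherwise.

**s3.** Call Algorithm 1 with $\bar u_k,c,\tau,t,\hat L$. After an alarm, double $\hat L$ and repeat s3. Otherwise test
$$(1+t/\tau)\,h_{c,\tau}(u^+)\le h_{c,\tau}(\bar u_k). \tag{2.6}$$
If (2.6) fails, halve $t$ and repeat s3. If it holds, accept $u_{k+1}=u^+$.

**s4.** If
$$\|F_{c,\tau}(u_{k+1})\|\le\tfrac14\|F(u_{k+1})\|, \tag{2.7}$$
do the following in order: replace $c$ by $c-\tau F(u_{k+1})$; double $\tau$ if $\|F(u_{k+1})\|>\omega/2$; put $\omega=\|F(u_{k+1})\|$.

**s5.** Replace $t$ by $\min\{2t,\tau\}$. With $\Delta u=u_{k+1}-u_k$ and $\Delta F=F(u_{k+1})-F(u_k)$, put $\alpha_{k+1}=\min\{\|\Delta u\|^2/\Delta u^T\Delta F,\alpha_{\max}\}$ if $\Delta u^T\Delta F>0$, and $\alpha_{k+1}=\alpha_{\max}$ otherwise. Put $T_{k+1}=\gamma T_k$, increase $k$ by one and go to s1.

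**Remark 2.2.**

(1) The set $Q$ is a box. Hence the method needs $O(n)$ storage and $O(n)$ arithmetic per evaluation of $f$.

(2) The point $u^+$ minimizes $h_{c,\tau}$ over $\{u:x(u)=x^+\}$.

(3) Step s2 is the spectral step with annealing of [1], with a relative temperature. The guarantees below come from s3 and s4. About s2 we use only that
$$\prod_k(1-T_k\ln r_k)\le\exp\big(\theta T_0/(1-\gamma)\big)\le e. \tag{2.8}$$

## 3. Convergence analysis

**Assumption 3.1.**

(a) The set $\mathcal X^*$ is nonempty.

(b) The mapping $f$ is monotone and locally Lipschitz on $\mathbb R^n_+$.

This assumption is in force throughout the section, and we suppose $F(u_0)\ne0$. Let $x^*$ be a solution nearest to $x(u_0)$, and put

$$R=\|x(u_0)-x^*\|+\frac{\|F(u_0)\|}{L_0},\qquad X=\{x\ge0:\|x-x^*\|_\infty<20R\}.$$

Let $L\ge L_0$ be a Lipschitz constant of $f$ on $X$, and let $a\in[0,2L]$ satisfy (1.2) almost everywhere on $X$. Such constants always exist.

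**Remark 3.1.** For $x>0$ we have $F'(x/2)=2f'(x)$ wherever $f'(x)$ exists. Thus the Lipschitz and positive definiteness conditions of [1], imposed on the whole space, make $f$ strongly monotone. They then imply Assumption 3.1 and the error bound (3.11) below. The converse fails even for positive definite linear problems (Example 4.4). Since [1] imposes its conditions only on a level set, the inclusion of hypotheses refers to their global form.

A *cycle* is a block of consecutive iterations that ends when (2.7) holds. Let $c_j,\tau_j$ be the values of $c,\tau$ in cycle $j\ge1$. Let $\omega_j$ be the value of $\|F\|$ at its last iterate, and put $\omega_0=\|F(u_0)\|$.

**Lemma 3.2.** *Let $\hat x\in\mathcal X^*$.*

(i) *If cycle $j$ ends at $u$, then*
$$\|c_{j+1}-\hat x\|^2\le\|c_j-\hat x\|^2-\tfrac12\tau_j^2\omega_j^2,\qquad \tau_j\omega_j\le\tfrac43\|c_j-\hat x\|,\qquad \|x(u)-c_{j+1}\|\le\tfrac14\tau_j\omega_j.$$

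(ii) *We have $\tau_j\omega_{j-1}\le3R$. Each point $u=u_k,\bar u_k,u_{k+1}$ of cycle $j$ satisfies*
$$\|F_{c_j,\tau_j}(u)\|\le2.1\,\omega_{j-1},\qquad \|x(u)-\hat x\|\le\|c_j-\hat x\|+2.1\,\tau_j\omega_{j-1}.$$

(iii) *Every box $Q$ lies in $X$, and $\hat L\le2L$ at all times.*

**Proof.** Write $x=x(u)$ and $d=F_{c_j,\tau_j}(u)$, so that
$$x+\tau_jF(u)=c_j+\tau_jd. \tag{3.1}$$

(i) By (2.3), (3.1) and (2.7),
$$F(u)^T(c_j-\hat x)\ge F(u)^T(c_j-x)=\tau_jF(u)^T(F(u)-d)\ge\tfrac34\tau_j\omega_j^2.$$
This gives the second inequality. Expanding $\|c_j-\tau_jF(u)-\hat x\|^2$ gives the first. The third follows from $x-c_{j+1}=\tau_jd$.

(ii) We have $\tau_1\omega_0\le R$. For $j\ge2$, part (i) gives $\tau_j\omega_{j-1}\le2\tau_{j-1}\omega_{j-1}\le\frac83R$.

By the third inequality in (i) and $\tau_j\ge\tau_{j-1}$, cycle $j$ starts with $\|d\|\le\frac54\omega_{j-1}$. This also holds for $j=1$. By (2.5), (2.6) and (2.8), $\|d\|\le\frac54\sqrt e\,\omega_{j-1}\le2.1\,\omega_{j-1}$ throughout the cycle. Finally, (2.3) and (3.1) give $\|x-\hat x\|\le\|c_j+\tau_jd-\hat x\|$.

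(iii) By (i) and (ii), the point $x$ in Algorithm 1 is within $7.3R$ of $x^*$, and $2t\|d\|\le12.6R$. Hence $Q\subset X$. All tested pairs lie in $Q$, so an alarm can occur only when $\hat L<L$. □

The next lemma supplies a substitute for a convex potential.

**Lemma 3.3.** *Let $Q\subset X$ be compact and convex, and let $\bar p\in Q$. Let $\lambda>0$, $\lambda\ge a$ and $K\ge L+\lambda$. Define*
$$T(y)=f(y)-f(\bar p)+\lambda(y-\bar p),\qquad g(y)=T(y)^T(y-\bar p),$$
$$\Phi(y)=\int_0^1T(\bar p+r(y-\bar p))^T(y-\bar p)\,dr.$$
*Then, for $y\in Q$,*
$$\tfrac\lambda2\|y-\bar p\|^2\le\Phi(y)\le g(y),\qquad \|T(y)\|\le\tfrac32\sqrt{Kg(y)}. \tag{3.2}$$
*If moreover $\nu\in(0,1)$ and $a\le K\nu^2$, then for all $x,y\in Q$,*
$$-E(x,y)\le\Phi(x)-\Phi(y)-T(y)^T(x-y)\le2(T(x)-T(y))^T(x-y)+E(x,y), \tag{3.3}$$
*where*
$$E(x,y)=2\nu g(y)+2K\nu\|x-y\|^2+K\nu^3\max\{\|x-\bar p\|,\|y-\bar p\|\}^2.$$

**Proof.** We may assume that $f$ is smooth near $Q$. Indeed, replace $f$ by $\int f(\cdot+\eta y)\rho(y)\,dy$, where $\rho$ is a smooth probability density with compact support in $(0,1)^n$ and $\eta>0$ is small. The conditions $\|V\|\le L$, $V+V^T\succeq0$ and (1.2) are convex in $V$, so they are preserved. The assertions pass to the uniform limit $\eta\to0$.

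Translate $\bar p$ to the origin. Put $H=T'$ and $\Sigma=H-H^T$. By (1.2) and $a\le\lambda$,
$$\|\Sigma v\|^2\le a\,v^THv,\qquad \|\Sigma\|\le\sqrt{aK}. \tag{3.4}$$
The first part of (3.2) follows from the $\lambda$-strong monotonicity of $T$. Splitting $H$ into its symmetric and skew parts gives
$$\|Hv\|\le\big(\sqrt K+\tfrac12\sqrt a\big)\sqrt{v^THv}\le\tfrac32\sqrt{Kv^THv}.$$
Integrating along $[0,y]$ and using the Cauchy–Schwarz inequality gives the second part.

*A three-point inequality.* Let $I(z,x)=\int_0^1T(z+r(x-z))^T(x-z)\,dr$. Differentiating under the integral, and using $T(x)=\int_0^1\frac{d}{dr}[rT(z+r(x-z))]\,dr$, we obtain
$$\nabla_xI(z,x)=T(x)-\int_0^1r\,\Sigma(z+r(x-z))\,(x-z)\,dr. \tag{3.5}$$
For $p\in[y,x]$, skew symmetry gives $(x-y)^T\Sigma(p-z)=(x-y)^T\Sigma(x-z)$. Integrating (3.5) along $[y,x]$ therefore yields
$$|I(z,x)-I(z,y)-I(y,x)|\le\tfrac12\sqrt{aK}\,\|x-y\|\|x-z\|.$$
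By monotonicity, $I(z,x)\ge T(z)^T(x-z)$, $I(z,y)\le T(y)^T(y-z)$ and $I(y,x)\le T(x)^T(x-y)$. Hence, for all $x,y,z\in Q$,
$$T(z)^T(x-z)\le T(y)^T(x-z)+(T(x)-T(y))^T(x-y)+\tfrac12\sqrt{aK}\,\|x-y\|\|x-z\|. \tag{3.6}$$

*The gradient error.* Fix $x,y\in Q$ and put $\ell=\|x-y\|$ and $\varrho=\max\{\|x\|,\|y\|\}$. For $p\in[y,x]$ define
$$\Delta(p)=(T(p)-T(y))^T(x-y),\qquad e(p)=\nabla\Phi(p)-T(p).$$
By monotonicity, $0\le\Delta(p)\le\Delta(x)$. By (3.5), $e(p)=-\int_0^1r\,\Sigma(rp)\,p\,dr$.

Put $z=(1-\nu)p$ and split this integral at $r=1-\nu$. By (3.4) and $\sqrt{aK}\le K\nu$,
$$\|e(p)\|\le\Big(a\int_0^{1-\nu}p^TH(rp)p\,dr\Big)^{1/2}+K\nu^2\varrho=\sqrt{a\,T(z)^Tp}+K\nu^2\varrho.$$
Consequently,
$$\ell\|e(p)\|\le\nu T(z)^Tp+\tfrac14K\nu\ell^2+K\nu^2\ell\varrho.$$
Inequality (3.6), with $p$ in place of $x$, gives
$$\nu T(z)^Tp\le\nu T(y)^Tp+\Delta(p)+\tfrac12K\nu^2\ell\varrho.$$
By (3.2),
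$$T(y)^Tp\le g(y)+\tfrac32\sqrt{Kg(y)}\,\ell\le2g(y)+\tfrac9{16}K\ell^2.$$
Also $\frac32K\nu^2\ell\varrho\le\frac9{16}K\nu\ell^2+K\nu^3\varrho^2$. Combining these estimates, we get
$$\ell\|e(p)\|\le\Delta(p)+E(x,y).$$
The middle term of (3.3) is the mean of $\Delta(p)+e(p)^T(x-y)$ over $p\in[y,x]$. This proves (3.3). □

In a run of Algorithm 1, let $\bar p_s$ be the unique point of $Q$ with $0\in G_s(\bar p_s)+\mathcal N_Q(\bar p_s)$. It exists because $G_s$ is continuous and strongly monotone [2, Theorem 2.3.3]. Put $\kappa_0=10^{-9}$.

**Lemma 3.4.** *Suppose that stage $s$ of Algorithm 1 is completed without an alarm, and that $aL\le\kappa_0\hat L\lambda_s$. Then $\|p_{s+1}-\bar p_s\|\le\frac1{50}\|p_s-\bar p_s\|$.*

**Proof.** Write $\lambda=\lambda_s$ and $G=G_s$. Put $K=2L+\lambda\ge\hat K$ and $\nu=\hat K/(48mK)$. Since $m\le351\sqrt{\hat K/\lambda}$ and $\hat K/K\ge\hat L/(2L)$,
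$$K\nu^2\ge\frac{\lambda\hat L}{2\cdot48^2\cdot351^2\,L}\ge a.$$
Also $a\le2\kappa_0\lambda\le\lambda$. So Lemma 3.3 applies with $\bar p=\bar p_s$, which we translate to the origin.

Put $\Psi(y)=\Phi(y)+G(0)^Ty$. On $Q$ we have $\Psi\ge\Phi\ge0$, and (3.3) remains true with $\Psi,G$ in place of $\Phi,T$. Let $\delta=\|p^0\|$. We show by induction that $\|z^i\|\le2\delta$.

Assume this for all indices below $i$. By convexity, $\|p^{i-1}\|,\|y^i\|\le2\delta$. Abbreviate
$$y=y^i,\quad\beta=\beta_i,\quad g=g(y),\quad\psi=g-\Phi(y)\ge0,\quad E_+=E(p^i,y),\quad E_-=E(p^{i-1},y).$$
Put $\ell=\|p^i-y\|=\beta\|z^i-z^{i-1}\|$. By (3.3), (2.4) and the projection inequality,
$$\begin{aligned}
\Psi(p^i)&\le\Psi(y)+G(y)^T(p^i-y)+2\hat K\ell^2+E_+,\\
\Psi(y)+G(y)^T(p^{i-1}-y)&\le\Psi(p^{i-1})+E_-,\\
\beta\,G(y)^Tz^i&\le3\hat K\beta^2(\|z^{i-1}\|^2-\|z^i\|^2)-3\hat K\ell^2.
\end{aligned}$$
We have $p^i-y=(1-\beta)(p^{i-1}-y)+\beta(z^i-y)$ and $\Psi(y)-G(y)^Ty=-\psi$. Therefore
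$$\Psi(p^i)\le(1-\beta)\Psi(p^{i-1})+3\hat K\beta^2(\|z^{i-1}\|^2-\|z^i\|^2)-\beta\psi-\hat K\ell^2+E_++E_-. \tag{3.7}$$

We now absorb the errors. Note that $8\nu\le1/(6m)\le\beta$. Put $\varrho=\max\{\|p^i\|,\|y\|\}$, so that $\varrho^2\le8\delta^2+2\ell^2$. By (3.2) and the left inequality in (3.3),
$$\Phi(y)\le\Phi(p^i)+\tfrac32\sqrt{Kg}\,\ell+E_+\le\Psi(p^i)+\tfrac12g+\tfrac52K\ell^2+K\nu^3\varrho^2.$$
Since $g=\psi+\Phi(y)$, it follows that
$$g\le2\psi+2\Psi(p^i)+5K\ell^2+2K\nu^3\varrho^2.$$
Using also $\|p^{i-1}-y\|\le4\beta\delta$, we obtain
$$\begin{aligned}
E_++E_-&\le8\nu\psi+8\nu\Psi(p^i)+22K\nu\ell^2+32K\nu\beta^2\delta^2+K\nu^3(2\varrho^2+4\delta^2)\\
&\le8\nu\psi+8\nu\Psi(p^i)+23K\nu\ell^2+33K\nu\beta^2\delta^2\\
&\le\beta\psi+\frac{\Psi(p^i)}{6m}+\hat K\ell^2+\frac{\hat K\beta^2\delta^2}{m}.
\end{aligned}$$

Put $\mathcal E_0=3\hat K\delta^2$ and $\mathcal E_i=\Psi(p^i)/\beta_i^2+3\hat K\|z^i\|^2$. Since $\beta_1=1$ and $(1-\beta_i)/\beta_i^2\le1/\beta_{i-1}^2$ for $i\ge2$, inequality (3.7) gives
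$$\Big(1-\frac1{6m}\Big)\mathcal E_i\le\mathcal E_{i-1}+\frac{\hat K\delta^2}{m}.$$
As $(1-\frac1{6m})^m\ge\frac56$, we conclude that $\mathcal E_i\le5\hat K\delta^2$. In particular $\|z^i\|\le2\delta$, which completes the induction. Finally, by (3.2),
$$\|p^m\|^2\le\frac2\lambda\Psi(p^m)\le\frac{40\hat K\delta^2}{\lambda m^2}\le\frac{\delta^2}{50^2}.\qquad\square$$

**Lemma 3.5.** *A call of Algorithm 1 without an alarm satisfies (2.6) if*
$$\hat Lt\le\tfrac1{32}\qquad\text{or}\qquad aLt\le\kappa_0\hat L. \tag{3.8}$$
*The line search is therefore well defined, and $\hat Lt\ge1/64$ at all times. Each call uses $O(\sqrt{\hat Lt})$ evaluations.*

**Proof.** If $d=0$, then $Q=\{x\}$ and (2.6) follows from Remark 2.2(2). So let $d\neq0$. Let $S$ be the final value of $s$, and put $\delta_s=\|p_s-\bar p_s\|$. Since $\lambda_s\ge1/t$, the first alternative in (3.8) gives $S=0$. Under the second, Lemma 3.4 applies to every stage.

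*The residual of the subproblem.* We have $G_{s+1}=G_s+\lambda_s(\cdot-p_{s+1})$. The variational inequalities for $\bar p_s$ and $\bar p_{s+1}$, with monotonicity, give $(\bar p_{s+1}-p_{s+1})^T(\bar p_s-\bar p_{s+1})\ge0$. Hence
$$\delta_{s+1}\le\|p_{s+1}-\bar p_s\|\le\delta_s/50,\qquad \|p_{s+1}-p_s\|\le2\delta_s.$$
The vector $w=\lambda_S(b_S-x^+)-f(p_S)$ belongs to $\mathcal N_Q(x^+)$, and $G_S(x^+)+w=f(x^+)-f(p_S)$. Strong monotonicity and (2.4) yield
$$\lambda_S\|x^+-\bar p_S\|\le\|G_S(x^+)+w\|\le\tfrac1{32}\lambda_S\|x^+-p_S\|.$$
Thus $\|x^+-p_S\|\le2\delta_S$, and $\|x^+-p_s\|\le3\cdot50^{-s}\delta_0$ for all $s\le S$. For $q=G_0(x^+)+w$ we get
$$\|q\|\le\frac{\lambda_S\delta_S}{16}+\sum_{s<S}\lambda_s\|x^+-p_{s+1}\|\le\frac{\lambda_0\delta_0}{8}. \tag{3.9}$$

*Removing the box.* The operator $\mathcal A=f+\mathcal N+(\cdot-c)/\tau$ is $1/\tau$-strongly monotone, and $d\in\mathcal A(x)$. By [2, Theorem 2.3.3], there is $\bar x\ge0$ with $\bar d:=(x-\bar x)/t\in\mathcal A(\bar x)$. Monotonicity gives $(d-\bar d)^T\bar d\ge0$, so both $\|\bar d\|$ and $\|d-\bar d\|$ are at most $\|d\|$.

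Hence $\bar x\in Q$, $\bar x=\bar p_0$ and $\delta_0\le t\|d-\bar d\|$. As $1/t\le\lambda_0\le2/t$, inequality (3.9) gives
$$\|q\|\le\tfrac14\|d-\bar d\|,\qquad \|x^+-\bar x\|\le\|q\|/\lambda_0\le\tfrac14t\|d\|. \tag{3.10}$$
It follows that $\|x^+-x\|<2t\|d\|$. So $Q$ and $\mathbb R^n_+$ coincide near $x^+$, and $w\in\mathcal N(x^+)$.

*Decrease of the merit function.* Put $d^+=q+(x-x^+)/t\in\mathcal A(x^+)$. In the decomposition $q=(d^+-\bar d)+(x^+-\bar x)/t$, the two terms have a nonnegative inner product. Thus $\|d^+-\bar d\|\le\|q\|$, and (3.10) gives $\|q\|\le\frac13\|d-d^+\|$.

Strong monotonicity and $x-x^+=t(d^+-q)$ give $(d-d^+)^T(d^+-q)\ge(t/\tau)\|d^+-q\|^2$. Since $t\le\tau$,
$$\|d\|^2-\|d^+\|^2\ge\frac{2t}\tau\|d^+-q\|^2+\frac13\|d-d^+\|^2\ge\frac t\tau\big(2\|d^+-q\|^2+3\|q\|^2\big)\ge\frac t\tau\|d^+\|^2.$$
By Remark 2.2(2), $h_{c,\tau}(u^+)\le\|d^+\|^2$. This proves (2.6).

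Initially $\hat Lt=1$, and $t$ is halved only when $\hat Lt>1/32$. Hence $\hat Lt\ge1/64$ always. By Lemma 3.2(iii) there are finitely many alarms, so s3 terminates. Stage $s$ uses $2m=O(2^{-s/2}\sqrt{\hat Lt})$ evaluations, and the final step uses at most two more. □

We can now state the main result.

**Theorem 3.6.** *Let Assumption 3.1 hold, and let $\{u_k\}$ be generated by Algorithm 2.*

(i) *If $\varepsilon=0$, then either the method stops at a zero of $F$, or the whole sequence $\{u_k\}$ converges to a zero $u^*$ of $F$. In the latter case $x(u_k)\to x(u^*)\in\mathcal X^*$.*

(ii) *If $0<\varepsilon<\|F(u_0)\|$, the method stops after*
$$O\Big(\sqrt{\frac{LR}{\varepsilon}}+\frac{\sqrt{aL}\,R}{\varepsilon}\Big)$$
*evaluations of $f$, including those of the line search.*

(iii) *If, in addition to the hypotheses of (ii), some $\mu\in(0,L_0]$ satisfies*
$$\mu\operatorname{dist}(x(u),\mathcal X^*)\le\|F(u)\|\qquad\text{whenever }x(u)\in X, \tag{3.11}$$
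*then $\mu R\le2\|F(u_0)\|$, and the number of evaluations is*
$$O\Big(\frac{\sqrt{L(\mu+a)}}{\mu}\Big(1+\ln_+\frac{\mu R}{\varepsilon}\Big)\Big).$$

**Proof.** (i) Suppose that the sequence is infinite. If some cycle never ends, then $t\ge1/(128L)$, (2.6) and (2.8) give $F_{c,\tau}(u_k)\to0$. Since (2.7) keeps failing, $F(u_k)\to0$ as well, and hence $x(u_k)\to c$. The claim follows from (2.2) and Theorem 2.1.

If every cycle ends, Lemma 3.2(i) shows that $\{c_j\}$ is bounded and $\tau_j\omega_j\to0$. Hence $\omega_j\to0$ and $\tau_j\omega_{j-1}\to0$. Let $c_\infty$ be a cluster point of $\{c_j\}$. By Lemma 3.2(i) and (2.2), a subsequence of the last iterates of the cycles converges to a zero $u^*$ of $F$ with $x(u^*)=c_\infty$.

Thus $c_\infty\in\mathcal X^*$. The sequence $\|c_j-c_\infty\|$ is then nonincreasing, so $c_j\to c_\infty$. Lemma 3.2(ii) and (3.1) now give $x(u_k)\to c_\infty$ and $F(u_k)\to0$. By (2.2), $u_k\to u^*$.

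(ii) We bound the cost of an arbitrary finite number of iterations performed before stopping. Write $W(\tau)=\sqrt{L\tau}+\sqrt{aL}\,\tau$, and let $\bar\tau$ be any upper bound for the values of $\tau$ used.

*Step 1: the cost of the line search.* Give each call of Algorithm 1 the weight $\sigma=\sqrt{\hat Lt}\ge1/8$. By Lemma 3.5, the number of evaluations is $O(\sum\sigma)$. Both $L_0t$ and $L_0\tau$ are powers of two, so the calls fall into three classes:

- (A) alarms, and accepted calls with $t<\tau$, after which the weight is multiplied by $\sqrt2$;
- (B) calls rejected by (2.6), after which it is divided by $\sqrt2$;
- (C) accepted calls with $t=\tau$, after which it does not decrease.

All weights are at most $\sqrt{2L\bar\tau}$. Telescoping them gives $\sum_A\sigma=O(\sqrt{L\bar\tau}+\sum_B\sigma)$.

In class (B), condition (3.8) fails, so $\sigma\le\sqrt{aL/\kappa_0}\;t$. A rejection lowers $t$ by $t/2$, and an acceptance raises it by at most $t$. Hence $\frac12\sum_Bt\le\bar\tau+\sum_{\rm acc}t$, where the last sum runs over accepted calls.

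In class (C), $\sigma\le(t/\tau)\sqrt{2L\tau}$. The number of evaluations is therefore
$$O\Big(W(\bar\tau)+\sum_{\rm acc}\frac t\tau\,W(\tau)\Big). \tag{3.12}$$

*Step 2: one cycle.* Let $\Gamma_j$ be the sum of $t/\tau_j$ over the accepted calls of cycle $j$. Since the cycle was started, $\omega_{j-1}>\varepsilon$. If it has one iteration, then $\Gamma_j\le1$.

Otherwise, let $u'$ be the result of its next-to-last iteration, and put $d'=F_{c_j,\tau_j}(u')$. We have $\ln(1+r)\ge r/2$ on $[0,1]$, so (2.6) and (2.8) give
$$\|d'\|^2\le e\,\big(\tfrac54\omega_{j-1}\big)^2\exp\big(-(\Gamma_j-1)/2\big). \tag{3.13}$$
Neither (2.7) nor the stopping test held at $u'$. Thus $4\|d'\|>\|F(u')\|>\varepsilon$, and in every cycle
$$\Gamma_j=O\big(1+\ln(\omega_{j-1}/\varepsilon)\big). \tag{3.14}$$

Suppose that the cycle ends at $u$. By (2.3) and (2.7),
$$\|F(u)-F(u')\|\le\|F_{c_j,\tau_j}(u)-d'\|\le\tfrac14\omega_j+\|d'\|.$$
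So $\frac34\omega_j\le5\|d'\|$. If the next cycle is started with the same $\tau$, then $\varepsilon<\omega_j\le\omega_{j-1}/2$, and (3.13) yields
$$\Gamma_j=O\big(\ln(\omega_{j-1}/\omega_j)\big). \tag{3.15}$$
This also holds if the cycle has only one iteration.

*Step 3: summation.* Fix a value of $\tau$. Apply (3.14) to the last cycle with this value and (3.15) to the others. By telescoping and Lemma 3.2(ii), their sum is $O(1+\ln(3R/(\tau\varepsilon)))$.

The values of $\tau$ form a geometric progression with ratio two, and $W(\tau)\le\sqrt{\tau/\bar\tau}\,W(\bar\tau)$. Moreover, $\sum_\tau\sqrt{\tau/\bar\tau}\,(1+\ln(\bar\tau/\tau))=O(1)$. Hence (3.12) is
$$O\Big(W(\bar\tau)\Big(1+\ln_+\frac{3R}{\bar\tau\varepsilon}\Big)\Big). \tag{3.16}$$
By Lemma 3.2(ii) and $\omega_{j-1}>\varepsilon$, we may take $\bar\tau=3R/\varepsilon$. This proves termination and the bound in (ii).

(iii) The inequality $\mu R\le2\|F(u_0)\|$ follows from (3.11) at $u_0$ and $\mu\le L_0$. By Lemma 3.2 and (3.11),
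$$\operatorname{dist}(c_j,\mathcal X^*)\le\Big(\frac1\mu+\frac{\tau_j}4\Big)\omega_{j-1},\qquad\text{so}\qquad \omega_j\le\Big(\frac4{3\mu\tau_j}+\frac13\Big)\omega_{j-1}.$$
Thus $\tau$ is never doubled once $\tau\ge8/\mu$. Since $\tau_1\le1/\mu$, we may take $\bar\tau=16/\mu$ in (3.16). □

**Remark 3.7.** If $f$ is $\mu$-strongly monotone, then (3.11) holds. If $f$ is also $L$-Lipschitz on $\mathbb R^n_+$, any difference quotient $\|f(x)-f(x')\|/\|x-x'\|$ lies in $[\mu,L]$ and can serve as $L_0$.

## 4. A lower bound and examples

The following bound adapts the tridiagonal construction and the resisting oracle of [11,23] to a nonsymmetric matrix.

**Theorem 4.1.** *Let $0<\mu\le L/2$, $0\le a\le2L$, $D>0$ and $N\in\mathbb N$. Let $n$ be sufficiently large, and put $x_0=(D,\dots,D)^T$. Consider a deterministic method that evaluates $f$ at $N$ points and returns $u$. There is an affine, $L$-Lipschitz, $\mu$-strongly monotone $f$ satisfying (1.2), whose NCP solution $x^*$ has $\|x_0-x^*\|=D$, such that*
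$$\|F(u)\|\ge\frac{\mu D}2\exp\Big(-\frac{8(N+1)\mu}{\sqrt{L(\mu+a)}}\Big).$$

**Proof.** Choose $p\ge q\ge0$ with $p+q=L/4$ and $p-q=\sqrt{aL/32}$. Define $B\in\mathbb R^{m\times m}$ by
$$(Bv)_i=-pv_{i-1}+(p+q)v_i-qv_{i+1},\qquad v_0=v_{m+1}=0.$$
Then $\|B\|\le L/2$ and $v^TBv=\frac{p+q}2\sum_{i=0}^m(v_{i+1}-v_i)^2$. Moreover,
$$\|(B-B^T)v\|^2=(p-q)^2\sum_{i=1}^m(v_{i+1}-v_{i-1})^2\le\frac{8(p-q)^2}{p+q}\,v^TBv=a\,v^TBv. \tag{4.1}$$

Let $\zeta\in(0,1)$ solve $(1-\zeta)(p-q\zeta)=\mu\zeta$. We have $p-q\zeta\ge\max\{p-q,\,p(1-\zeta)\}$ and $\ln(1/\zeta)\le(1-\zeta)/\sqrt\zeta$. Hence
$$\ln\frac1\zeta\le\min\Big\{\frac\mu{p-q},\sqrt{\frac\mu p}\Big\}\le\frac{8\mu}{\sqrt{L(\mu+a)}}, \tag{4.2}$$
with the first entry of the minimum read as $+\infty$ when $a=0$.

Put $\xi=p(B+\mu I)^{-1}e_1$. The matrix $B+\mu I$ maps $(\zeta,\dots,\zeta^m)^T$ to $pe_1+q\zeta^{m+1}e_m$, so this vector is within $q\zeta^{m+1}/\mu$ of $\xi$. We may therefore fix $m>N+1$ so large that
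$$\Big(\sum_{i>N+1}\xi_i^2\Big)^{1/2}\ge\tfrac12\zeta^{N+1}\|\xi\|. \tag{4.3}$$

Let $n\ge m+N+1$. For $U\in\mathbb R^{n\times m}$ with orthonormal columns $U_1,\dots,U_m$, set
$$f(x)=(UBU^T+\mu I)(x-x_0)-\frac{pD}{\|\xi\|}U_1.$$
This mapping has the required constants by (4.1). It vanishes at $x^*=x_0+DU\xi/\|\xi\|\ge0$.

Let $y_1,\dots,y_N$ be the query points, and put $y_{N+1}=x(u)$. Fix $U_1$. Once $y_l$ is known, choose $U_{l+1}$ orthogonal to the earlier columns and to $y_1-x_0,\dots,y_l-x_0$. Choose the remaining columns orthogonal to all the vectors $y_l-x_0$.

Then $U^T(y_l-x_0)$ is supported on the first $l$ coordinates. So $f(y_l)$ depends only on $U_1,\dots,U_{l+1}$, and the construction is consistent. By strong monotonicity and (4.3),
$$\|F(u)\|\ge\mu\|x(u)-x^*\|\ge\tfrac12\mu D\zeta^{N+1}.$$
Now apply (4.2). □

**Remark 4.2.** To guarantee residual $\varepsilon\le\mu D/6$ on this class, a deterministic method thus needs
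$$N+1\ge\frac{\sqrt{L(\mu+a)}}{8\mu}\ln\frac{\mu D}{2\varepsilon}.$$
For $\varepsilon\le LD/12$, the choice $\mu=6\varepsilon/D$ gives a lower bound of order $\sqrt{LD/\varepsilon}+\sqrt{aL}\,D/\varepsilon$ for monotone problems. With $u_0=x_0/2$ and $L/2\le L_0\le L$, these instances have $R\le3D$. Both estimates of Theorem 3.6 are therefore optimal up to absolute constants in this setting.

**Example 4.3** (convection–diffusion obstacle problem). Let $f(x)=Ax+\varphi(x)+q$, where
$$A=(n+1)^2\operatorname{tridiag}(-1,2,-1)+\tfrac12b(n+1)\operatorname{tridiag}(-1,0,1).$$
Here $b$ is fixed, and $\varphi$ acts componentwise through nondecreasing functions with a fixed Lipschitz constant. We may take $\mu=8$ and $L$ of order $n^2$. The computation in (4.1) shows that (1.2) holds with $a=4b^2$, although $\|A-A^T\|$ is of order $n$ for $b\ne0$.

For $L_0\in[\mu,L]$, Theorem 3.6 gives a bound of order $n\log(1/\epsilon)$ for reducing the residual by a factor $\epsilon\le1/2$. The extragradient bound is of order $n^2\log(1/\epsilon)$. Methods such as [13,14] can also exploit this structure, but only when the decomposition of $f$ is supplied.

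**Example 4.4** (why the method of [1] must be changed). For $s>0$, take
$$f(x)=\begin{pmatrix}2&3\\3&5\end{pmatrix}x-s\begin{pmatrix}1198\\1003\end{pmatrix},\qquad u_0=s\begin{pmatrix}300\\-400\end{pmatrix}.$$
The matrix is symmetric positive definite, and $F(u_0)=s(2,-3)^T$. For $0\le t\le100$, the point $u_0-tF(u_0)$ keeps the signs of $u_0$, and
$$\|F(u_0-tF(u_0))\|^2=s^2(13+4t+100t^2).$$
Algorithm 1 of [1] uses steps $t\le\alpha_0\le100$. Its annealing test permits an increase of at most $\theta T_0$, and its backtracking requires a decrease. Hence, if $4\alpha_0s^2>\theta T_0$ and $u_0$ does not meet the tolerance, its first line search never terminates. Theorem 3.6 applies to this problem with $a=0$.

## 5. Conclusions

We have given a modulus-based nonmonotone line search method whose whole sequence converges on every solvable monotone NCP with a locally Lipschitz mapping. No condition on the generalized Jacobian or the level sets of the modulus residual is needed. The method adapts to the unknown asymmetry $a$ using values of $f$ alone. For an initial estimate comparable to $L$, its evaluation bounds are optimal among deterministic methods in large dimension.

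The results are theoretical. The absolute constants are large and have not been optimized, and no numerical experiments are reported.
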